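# A Modified Conjugate Gradient Method: A Short Convergence Proof for μ > 1/2 and a Counterexample for 1/4 < μ ≤ 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

C. Li (2013) stated that a modified conjugate gradient method with an Armijo-type line search satisfies $\liminf\|g_k\|=0$ for every parameter $\mu\in(1/4,1)$, provided the level set is bounded and the gradient is Lipschitz near it. We show that this statement is false: for every $\mu\in(1/4,1/2]$, the method converges to a nonstationary point on a strongly convex quadratic in two variables. For every $\mu>1/2$, we give a short proof of the statement under the original assumptions. If one sign in the update formula is reversed, the same proof gives convergence for every $\mu>1/4$.

**Keywords:** *unconstrained optimization, conjugate gradient method, Armijo-type line search, global convergence, counterexample*

## 1. Introduction

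Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for the problem

$$\min_{x\in R^n}f(x) \tag{1}$$

takes the steps

$$x_{k+1}=x_k+\alpha_kd_k \tag{2}$$

along the directions

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1), \tag{3}$$

where $g_k=g(x_k)$. The directions have the sufficient descent property if, for some $\omega>0$ and all $k$,

$$g_k^Td_k\le-\omega\|g_k\|^2. \tag{4}$$

Hager and Zhang [1] obtained (4), independently of the line search, by adding a correction term to $\beta_k$. Similar corrections of other classical formulas appear in [2, 3], and [4] is a survey. Convergence of sufficient descent methods under Armijo-type line searches is proved, for example, in [5, 6].

Li [7] proposed a method of this kind with a parameter $\mu\in(1/4,1)$. The main theorem of that paper, [7, Theorem 2], asserts that $\liminf\|g_k\|=0$ under Assumption A below. Its proof estimates $\beta_k$, bounds $\|d_k\|$ by a geometric series in a separate lemma, and then treats two cases for $\liminf\alpha_k$.

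**That theorem cannot be proved on its full stated range, because it is false for $\mu\le1/2$.** We prove it for all remaining values of $\mu$. The argument compares two limits: if the gradients stay away from zero, the line search forces $\|d_k\|\to\infty$, while the update formula forces $|\beta_k|\to|1-\mu|/\mu$. These are incompatible when $\mu>1/2$. No auxiliary lemma, geometric series or case distinction is needed. We know of no other proof or earlier correction of Li's theorem.

Section 2 states the method, Section 3 proves convergence, and Section 4 gives the counterexample.

## 2. Algorithm

For $\sigma\in\{-1,+1\}$, let

$$\beta_k=-\sigma\frac{\|g_k\|^2}{d_{k-1}^Tg_{k-1}}-\mu\frac{\|g_k\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Tg_{k-1})^2}. \tag{5}$$

Li's formula [7, (6)] is the case $\sigma=-1$. The case $\sigma=+1$ is Fletcher's conjugate descent formula [8] with a Hager–Zhang correction. It results from replacing $g_k-g_{k-1}$ by $g_k$ in the formula of Li and Feng [3], on which [7] is based. We treat both signs, so the results also cover the reading in which Li's sign is unintended. Neither formula is claimed as new.

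**Algorithm 1:**

Step 1. Fix $\sigma=\pm1$, $\mu>1/4$, $\rho,\delta\in(0,1)$ and $x_0\in R^n$. Put $k=0$.

Step 2. Stop if $g_k=0$. Otherwise compute $d_k$ from (3) and (5).

Step 3. Take as $\alpha_k$ the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^4. \tag{6}$$

Step 4. Compute $x_{k+1}$ from (2), increase $k$ by one, and return to Step 2.

As in the analysis of [7], we use no positive stopping tolerance. Write

$$a_k=-g_k^Td_k,\qquad t_0=0,\qquad t_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad p(t)=1+\sigma t+\mu t^2 .$$

Then $g_k^Td_{k-1}=-t_ka_{k-1}$, and (5) becomes

$$\beta_k=(\sigma+\mu t_k)\frac{\|g_k\|^2}{a_{k-1}}. \tag{7}$$

The descent property [7, Theorem 1] now follows from an identity.

**Theorem 1.** With $\omega=1-\frac1{4\mu}>0$, every direction of Algorithm 1 satisfies

$$a_k=p(t_k)\|g_k\|^2\ge\omega\|g_k\|^2. \tag{8}$$

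**Proof.** The equality is clear for $k=0$. For $k\ge1$, (3) and (7) give $a_k=\|g_k\|^2+\beta_kt_ka_{k-1}=p(t_k)\|g_k\|^2$. Finally, $p(t)=\omega+\mu\left(t+\frac{\sigma}{2\mu}\right)^2$. ∎

By induction, the denominators in (5) are nonzero and Step 3 terminates.

## 3. The Global Convergence

The hypotheses on $f$ are those of [7].

**Assumption A:**

(1) The set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded.

(2) There are a neighborhood $N$ of $\Omega$ and a constant $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in N$.

The set $\Omega$ is compact, and by (6) it contains the iterates. Hence $f(x_k)$ is bounded below and $\|g_k\|\le\gamma$ for some constant $\gamma$.

**Theorem 2.** Suppose that Assumption A holds, and that either $\sigma=-1$ and $\mu>1/2$, or $\sigma=+1$ and $\mu>1/4$. Then Algorithm 1 stops at a stationary point, or

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

**Proof.** Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$, and (8) gives $a_k\ge\omega\varepsilon^2$ and $\|d_k\|\ge\omega\varepsilon$. Summing (6) shows that $h_k:=\alpha_k\|d_k\|^2\to0$. Hence also $\alpha_k\|d_k\|\to0$ and $\alpha_k\to0$.

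For large $k$, the step $\alpha=\alpha_k/\rho$ was therefore rejected, and the segment from $x_k$ to $x_k+\alpha d_k$ lies in $N$. By the mean value theorem,

$$-\delta\alpha^2\|d_k\|^4<f(x_k+\alpha d_k)-f(x_k)\le-\alpha a_k+L\alpha^2\|d_k\|^2 .$$

Thus $\omega\varepsilon^2<\rho^{-1}h_k(L+\delta\|d_k\|^2)$, which forces

$$\|d_k\|\to\infty. \tag{9}$$

The Lipschitz condition gives $\|g_k\|/\|g_{k-1}\|\to1$ and $|t_k-1|\le Lh_{k-1}/a_{k-1}\to0$. By (7) and (8),

$$|\beta_k|=\frac{|\sigma+\mu t_k|}{p(t_{k-1})}\cdot\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\longrightarrow\frac{|\sigma+\mu|}{1+\sigma+\mu}. \tag{10}$$

This limit is $|1-\mu|/\mu$ for $\sigma=-1$ and $(1+\mu)/(2+\mu)$ for $\sigma=+1$. By hypothesis it is less than $1$. Together with (9), this gives

$$\|d_k\|\le\gamma+|\beta_k|\,\|d_{k-1}\|<\|d_{k-1}\|$$

for all large $k$, contradicting (9). ∎

The estimate from the rejected step is standard, and is also used in [5, 7]. The new step is the exact limit (10).

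**Remark.** The gap in [7] lies between its formulas (15) and (16). The first is only an upper bound for $\beta_k$, but the second uses it as a bound for $|\beta_k|$. When $t_k=1$, that upper bound is zero, whereas $\beta_k=-(1-\mu)\|g_k\|^2/a_{k-1}$ is strictly negative for $\mu<1$.

## 4. A Counterexample

This section shows that the restriction in Theorem 2 is necessary; it is not used in the proof of that theorem. Throughout, $\sigma=-1$ and $1/4<\mu\le1/2$. Put

$$v_k=\frac{a_k}{\|d_k\|},\qquad e_k=1-t_{k+1}.$$

Thus $v_k$ is the rate of descent of $f$ along the unit vector in the direction $d_k$. The following lemma shows that this rate cannot increase when $0\le e_k<1$. The normalization $d_k/a_k$ in its proof is familiar from Dai and Yuan [9].

**Lemma 1.** If $0\le e_k<1$, then $g_{k+1}\ne0$ and

$$a_{k+1}\ge\mu\|g_{k+1}\|^2,\qquad v_{k+1}\le\frac{1+e_k^2}{1+e_k}\,v_k. \tag{11}$$

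**Proof.** Let $t=t_{k+1}\in(0,1]$. Since $g_{k+1}^Td_k=-ta_k\neq0$, we have $g_{k+1}\ne0$. The first inequality follows from (8) and

$$p(t)-\mu=(1-t)\bigl(1-\mu(1+t)\bigr)\ge0 .$$

Let $u_k=d_k/a_k$, so that $\|u_k\|=1/v_k$. By (3), (7) and (8),

$$u_{k+1}=-\frac{g_{k+1}}{a_{k+1}}-qu_k,\qquad q=\frac{1-\mu t}{1-t+\mu t^2}\ \ge\ r:=\frac{1-t/2}{1-t+t^2/2}=\frac{1+e_k}{1+e_k^2}.$$

Note that $0<rt=(1-e_k^2)/(1+e_k^2)\le1$. Let $P$ be the orthogonal projection onto $g_{k+1}^\perp$. We have $Pu_{k+1}=-qPu_k$, $g_{k+1}^Tu_{k+1}=-1$ and $g_{k+1}^Tu_k=-t$. Therefore

$$\|u_{k+1}\|^2=\frac1{\|g_{k+1}\|^2}+q^2\|Pu_k\|^2\ge r^2\left(\frac{t^2}{\|g_{k+1}\|^2}+\|Pu_k\|^2\right)=r^2\|u_k\|^2 .$$

This is the second inequality. ∎

Fix the following absolute constants, which we have not tried to optimize:

$$\Lambda=0.6,\qquad c=0.0005,\qquad Y=2\exp(70/c),\qquad S=1+\frac{70Y^2}{\Lambda c^2},\qquad \lambda=\frac cS .$$

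**Theorem 3.** Let $\sigma=-1$, $1/4<\mu\le1/2$ and $\rho,\delta\in(0,1)$. Apply Algorithm 1 to

$$f(\xi,\eta)=\tfrac12(\lambda\xi^2+\Lambda\eta^2),\qquad x_0=\delta^{-1/2}(0.9/\lambda,\ 0.5).$$

Then Assumption A holds, but $\|g_k\|^2>0.8/\delta$ for all $k$, and $x_k$ converges to a nonstationary point.

**Proof.** Assumption A holds because $f$ is a strongly convex quadratic. Multiplying all $x_k$, $g_k$ and $d_k$ by $\sqrt\delta$ preserves (2), (3) and (5), and replaces $\delta$ by $1$ in (6). We may therefore take $\delta=1$. Write $g_k=(G_k,H_k)$, so that $g_0=(0.9,0.3)$, and let $A=\mathrm{diag}(\lambda,\Lambda)$. Note that $\lambda<c<\Lambda$.

*Step 1: a bound on $e_k$.* Since $f$ is quadratic, $e_k=\alpha_kd_k^TAd_k/a_k>0$, and (6) reads

$$\alpha_k\|d_k\|^4\le a_k(1-e_k/2). \tag{12}$$

Using also $\alpha_k\le1$, we obtain

$$e_k^2\le\frac{\Lambda^2\alpha_k^2\|d_k\|^4}{a_k^2}\le\frac{\Lambda^2(1-e_k/2)}{a_k}.$$

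If $a_k>1/5$, this gives $e_k^2+0.9e_k<1.8$, so $e_k<0.97$. For $0<e<0.97$ we have

$$\frac{1+e^2}{1+e}=1-\frac{e(1-e)}{1+e}\le1-\frac e{70}.$$

Hence Lemma 1 shows that

$$a_k>1/5\quad\Longrightarrow\quad a_{k+1}\ge\mu\|g_{k+1}\|^2\ \text{ and }\ 0<e_kv_k\le70(v_k-v_{k+1}). \tag{13}$$

*Step 2: the first iteration.* We have $a_0=\|d_0\|^2=0.9$. The trial step $1$ gives $e_0=0.06+0.9\lambda\in[0.06,0.07]$ and satisfies (12). Thus $\alpha_0=1$ and $H_1=0.12$. The function $(1+e^2)/(1+e)$ decreases on $[0,0.4]$, so (11) yields

$$v_1\le\sqrt{0.9}\cdot\frac{1.0036}{1.06}<0.899. \tag{14}$$

*Step 3: induction.* We claim that, for all $j$,

$$|G_j-0.9|\le c\quad\text{and}\quad a_j>1/5. \tag{15}$$

This holds for $j=0$. Suppose it holds for all $j\le k$. For these $j$, let $\ell_j=\alpha_j\|d_j\|$, let $s_j$ be the absolute value of the second coordinate of $d_j/\|d_j\|$, and put $w_j=\Lambda s_j^2\ell_j$. Then

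$$w_j\le\frac{\alpha_jd_j^TAd_j}{\|d_j\|}=e_jv_j .$$

By (13) and (14), we have $v_j<0.899$ for $1\le j\le k$, and

$$\sum_{j=1}^kw_j\le70v_1<70. \tag{16}$$

Let $1\le j\le k$. The first coordinate of $d_j/\|d_j\|$ has absolute value at least $1-s_j$, so

$$v_j=\frac{|g_j^Td_j|}{\|d_j\|}\ge G_j(1-s_j)-|H_j|s_j .$$

Since $0.8995\le G_j<1$, it follows that

$$(1+|H_j|)s_j\ge G_j-v_j\ge c. \tag{17}$$

Consequently $|H_{j+1}-H_j|=w_j/s_j\le(1+|H_j|)w_j/c$, and so

$$1+|H_{j+1}|\le(1+|H_j|)\exp(w_j/c).$$

By (16) and $H_1=0.12$, we get $1+|H_j|\le Y$ for $1\le j\le k$. Then (17) gives $s_j\ge c/Y$. Using $\ell_0<1$ and (16) again,

$$\sum_{j=0}^k\ell_j\le1+\frac{Y^2}{\Lambda c^2}\sum_{j=1}^kw_j\le S. \tag{18}$$

Hence $|G_{k+1}-0.9|\le\lambda S=c$. By (13), $a_{k+1}\ge\mu G_{k+1}^2>0.8995^2/4>1/5$. This proves (15).

Thus $\|g_k\|^2\ge0.8995^2>0.8$ for all $k$. By (18), the iterates have finite total length, so they converge, and the gradient at their limit is nonzero. ∎

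The derivation of (9) did not use the restriction $\mu>1/2$. Hence $\|d_k\|\to\infty$ in this example, and the boundedness statement [7, Lemma 1] also fails for $1/4<\mu\le1/2$. The example covers the values $\mu=\rho=0.5$, $\delta=0.01$ used in the experiments of [7], although it says nothing about the particular test problems reported there.

## 5. Conclusion

Among the parameters $1/4<\mu<1$ allowed in [7], Li's method is globally convergent for every function and starting point satisfying Assumption A if and only if $\mu>1/2$. The threshold is the value at which the limit $(1-\mu)/\mu$ in (10) equals one. With the conjugate descent sign, the corresponding limit is always less than one, and the method is globally convergent under Assumption A for every $\mu>1/4$.
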